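# Inapproximability of Regret Minimizing Sets in Unbounded Dimension: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-Regret Minimizing Set ($k$-RMS) consists of $r$ records whose best score stays as close as possible to the $k$-th best score of the database, under every nonnegative linear utility function. Luenam, Chen and Wong proved that, when the dimension is part of the input, its happiness ratio is NP-hard to approximate within any finite factor for every fixed $k$. They proved the same for the regret ratio when $k$ is also part of the input.

We derive both statements from one construction and one counting inequality. The database consists of the incidence vectors of the vertices of a graph, each divided by $1,2,\dots,k$. The only outside fact used is the NP-hardness of Vertex Cover. The same count shows that, in unbounded dimension and for each fixed $k\ge2$, it is NP-hard to distinguish regret $0$ from regret at least $1/3$. We also give a short proof that happiness has a polynomial-time approximation scheme in every fixed dimension.

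## 1 Introduction

A database system often has to show a few records to a user whose preferences it does not know. Regret minimizing sets [9] formalize this task by comparing the best displayed record with the best record overall. The $k$-RMS problem [4] makes the comparison with the $k$-th best record instead. The worst ratio of the two scores, capped at one, is the *happiness ratio*, and its complement is the *regret ratio*.

The main theorem of Luenam, Chen and Wong [8] says that happiness cannot be approximated within any finite factor in unbounded dimension, unless $\mathrm P=\mathrm{NP}$. Their reduction from Set Cover creates "data points" for the sets and "axis points" for the elements. An axis point need not represent a set of the instance, so an exchange argument removes such points from a solution. The exchange in turn needs a preprocessing step. This settles $k=1$. A duplication step then handles larger fixed $k$, and a modified instance handles regret.

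In our construction every point represents a vertex, so every solution can be read directly as a set of vertices. Scaling the points controls the $k$-th score for all $k$ at once. The results are as follows.

1. **The main theorem (Theorem 3.1).** In our database, a set that misses an edge has happiness $0$, while a vertex cover of size $r$ gives happiness at least $\min\{1,k/(2r)\}$. This bound is positive for every $k$, which gives the hardness of happiness. It equals $1$ for $k=2r$, which gives the hardness of regret when $k$ is an input. We thus obtain Theorem 3.1, Corollary 3.1.1 and Theorem 3.2 of [8] in full, with no axis points, exchange argument, preprocessing or second reduction.

2. **Regret for fixed $k\ge2$ (Theorem 3.2).** With one additional point, the same count gives a regret gap of $0$ versus $1/3$, again in unbounded dimension.

3. **Fixed dimension (Theorem 4.1).** We prove the existence of an approximation scheme for happiness, also stated in [8], without kernels or optimization over a reduced dataset. The exponent of our running time depends on the accuracy.

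Section 2 discusses earlier work. Section 3 defines the problem and proves the hardness results, with the whole proof of the main theorem in Section 3.2. Section 4 treats fixed dimension, and Section 5 concludes.

## 2 Related Work

### 2.1 Hardness Results

**Unbounded dimension.** Chester et al. [4] proved $k$-RMS NP-hard by a reduction from Set Cover. The inapproximability statements reproved here are those of [8], and we keep their central observation that an uncovered coordinate forces happiness zero. Krause et al. [7] had earlier used a covering reduction to rule out any approximation for the minimum of several submodular functions. Zheng et al. [10, Lemma 4.2] use incidence vectors to prove hardness for $k=1$ with a prescribed finite set of utility functions.

For $k=1$ our database is simply an incidence matrix, and our argument is a pared-down form of these reductions. What we add is the scaling by $1,\frac12,\dots,\frac1k$, which lets a single estimate cover every $k$ and both objectives. The count behind that estimate is the familiar one for the Jefferson–D'Hondt method of apportionment [2].

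**Fixed dimension.** Exact $k$-RMS is NP-hard already in dimension three [1, 3]. Agarwal et al. [1, Section 2.2] show that deciding whether regret zero is attainable is NP-hard there for $k\ge2$. Their result already excludes finite-factor approximation of regret for those $k$. It relies on the hardness of Vertex Cover for three-dimensional convex polytopes [5] and on an affine transformation of the polytope. It does not give the inapproximability of happiness, which fails in fixed dimension.

### 2.2 Approximation Algorithms

Nanongkai et al. [9] used a grid to find small sets of low regret. Agarwal et al. [1] obtained smaller ones from $\varepsilon$-kernels, and showed how to evaluate regret using a hyperplane arrangement. The scheme of [8] returns a kernel when $r$ is large and searches a rounded dataset otherwise. Section 4 borrows the grid, the arrangement and this division into two cases.

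## 3 $k$-RMS and Hardness of Approximation

### 3.1 Problem Definition

A database $D$ consists of $n$ rational points in $[0,1]^d$, and each coordinate equals $1$ at some point. As in [8], different records may have equal coordinates.

| Symbol | Meaning |
|---|---|
| $W$ | the weight vectors $w\in[0,1]^d$ with $\sum_j w^j=1$ |
| $p\cdot w$ | the score of the point $p$ under $w$ |
| $s_k(X,w)$ | the $k$-th largest score in $X$, counted with multiplicity |

**Definition 1.** For nonempty $R\subseteq D$ and $1\le k\le n$, let
$$
\operatorname{khapp}(R,w)=\min\Big\{1,\frac{s_1(R,w)}{s_k(D,w)}\Big\}.
$$
The value is $1$ if the denominator vanishes, which never happens in our reductions.

**Definition 2.** The happiness and regret ratios of $R$ are
$$
\operatorname{khapp}(R)=\inf_{w\in W}\operatorname{khapp}(R,w),\qquad \operatorname{kreg}(R)=1-\operatorname{khapp}(R).
$$

Given $1\le r\le n$, the $k$-RMS problem asks for $r$ points of $D$ with maximum happiness. Call this maximum $h^*$. An algorithm approximates happiness within a factor $\alpha$ if it returns a set $R$ of $r$ points with $\operatorname{khapp}(R)\ge h^*/\alpha$. For regret, the requirement is $\operatorname{kreg}(R)\le\alpha(1-h^*)$. The factor $\alpha\ge1$ must be finite, but it may depend on the instance.

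**Example.** Let $k=1$ and $D=\{(1,1,0),(1,0,1),(0,1,1)\}$. Any single point has happiness $0$, as shown by putting all weight on its zero coordinate. The first two points together have happiness $1/2$, attained at $w=(0,\frac12,\frac12)$.

### 3.2 NP-Hardness of Approximating Happiness and Regret

**Theorem 3.1** (Luenam, Chen and Wong [8]). *Let $d$ be part of the input.*

*(a) For every fixed $k\ge1$, it is NP-hard to approximate the optimal happiness ratio within any finite factor.*

*(b) If $k$ is also part of the input, it is NP-hard to approximate the optimal regret ratio within any finite factor.*

**Proof.** Given a graph $G=(V,E)$ with $E\neq\varnothing$ and an integer $1\le r\le|V|$, it is NP-hard to decide whether some $r$ vertices meet every edge [6].

Use one coordinate for each edge, and let $a_v\in\{0,1\}^E$ indicate the edges at $v$. Form the database
$$
D=D(G,k)=\{\,a_v/i\;:\;v\in V,\ 1\le i\le k\,\}.
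$$
It has $k|V|$ records, and every coordinate attains $1$. We call $v$ the *vertex* of the record $a_v/i$.

**Lemma 3.1.**

*(i) If the vertices of $R\subseteq D$ miss an edge, then $\operatorname{khapp}(R)=0$.*

*(ii) If $C$ is a vertex cover of size $r$, then $R=\{a_v:v\in C\}$ satisfies $\operatorname{khapp}(R)\ge\min\{1,k/(2r)\}$.*

*Proof.* (i) Put all weight on the missed edge. Every point of $R$ scores zero, while $2k$ points of $D$ have positive score.

(ii) Fix $w\in W$, and let $x_v=a_v\cdot w$ be the total weight of the edges at $v$. Each edge has two ends, at least one of them in $C$, so
$$
\sum_{v\in V}x_v=2,\qquad \sum_{v\in C}x_v\ge1 .
$$
Hence $s_1(R,w)\ge1/r$. Let $t=s_k(D,w)$, which is positive because some $x_v$ is. At least $k$ points score $t$ or more, and $a_v/i$ does so only if $i\le x_v/t$. Therefore
$$
k\;\le\;\sum_{v\in V}\frac{x_v}{t}\;=\;\frac2t. \tag{1}
$$
It follows that $s_1(R,w)/t\ge k/(2r)$. $\square$

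Use the given $k$ for (a), and $k=2r$ for (b). In both cases $D$ is built in polynomial time. Suppose that $G$ has a vertex cover of size $r$. By (ii), the optimal happiness is positive in (a), and the optimal regret is zero in (b). In either case a finite-factor approximation returns a set of positive happiness, and by (i) its vertices cover $G$. If $G$ has no such cover, the vertices of the returned set cannot cover $G$. Checking the returned vertices against the edges therefore decides Vertex Cover. $\blacksquare$

The lemma also rules out approximating just the optimal *value*. In each of (a) and (b), whether that value is zero determines the answer to Vertex Cover.

### 3.3 Regret for Fixed $k$

The main theorem is now proved. The next result reuses count (1) to strengthen part (b).

**Theorem 3.2.** *Fix $k\ge2$ and let $d$ be part of the input. It is NP-hard to distinguish instances with optimal regret $0$ from instances with optimal regret at least $1/3$.*

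**Proof.** Given $G$ and $r$, let $H$ consist of two disjoint copies of $G$. Let $D$ be $D(H,k)$ together with the point $z=(1/k,\dots,1/k)$, and ask for $2r+1$ points.

Suppose that $G$ has a vertex cover of size $r$. Then $H$ has a cover $C$ of size $2r$, and we take $R=\{a_v:v\in C\}\cup\{z\}$. Assume that $t=s_k(D,w)>s_1(R,w)$ for some $w$. Then $t>z\cdot w=1/k$, and every point scoring at least $t$ has the form $a_v/i$ with $v\notin C$. Writing $x_v=a_v\cdot w$, we have $\sum_{v\notin C}x_v\le1$. Counting as in (1) gives $k\le1/t<k$, a contradiction. So $R$ has regret $0$.

Otherwise, every vertex cover of $H$ has at least $2r+2$ vertices, so the vertices of any $2r+1$ points miss an edge. Put all weight on that edge. The chosen points score at most $1/k$. The two ends of the edge supply $2\lceil k/2\rceil\ge k$ points that score at least $1/\lceil k/2\rceil$. The happiness is thus at most $\lceil k/2\rceil/k\le2/3$. $\blacksquare$

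## 4 A Polynomial Time Approximation Scheme

Theorem 3.1(a) needs unbounded dimension. To show this, we use two known facts [1, 9], with proofs included for completeness.

**Lemma 4.1.** *For rational $0<\varepsilon<1$, one can find in polynomial time a set $S\subseteq D$ of at most $M=(\lceil d/\varepsilon\rceil+1)^d$ points such that $\operatorname{khapp}(S)\ge1-\varepsilon$ for every $k$.*

**Proof.** Let $m=\lceil d/\varepsilon\rceil$. Group the points by the value of $(\lfloor mp^1\rfloor,\dots,\lfloor mp^d\rfloor)$, and put one point of each group into $S$. Scores within a group differ by at most $\varepsilon/d$. Since every coordinate attains $1$, we have $s_1(D,w)\ge\max_j w^j\ge1/d$. Hence
$$
s_1(S,w)\ge s_1(D,w)-\varepsilon/d\ge(1-\varepsilon)s_1(D,w)\ge(1-\varepsilon)s_k(D,w).\qquad\square
$$

**Lemma 4.2.** *For fixed $d$, the value $\operatorname{khapp}(R)$ can be computed in polynomial time.*

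**Proof.** Consider the linear systems consisting of $\sum_jw^j=1$ and $d-1$ equations of the form $w^j=0$ or $(p-q)\cdot w=0$, with $p,q\in D$. There are $O(n^{2d-2})$ of them. Let $W_0$ be the set of points of $W$ that are the unique solution of such a system, and compute $h=\min_{w\in W_0}\operatorname{khapp}(R,w)$.

For each ordering of $D$, the weights under which the scores are nonincreasing in that order form a polytope. These polytopes cover $W$, and their vertices lie in $W_0$. On each of them, $s_1(R,w)-h\,s_k(D,w)$ is linear and is nonnegative at the vertices. It is therefore nonnegative on all of $W$, so $\operatorname{khapp}(R)=h$. $\square$

**Theorem 4.1.** *Fix $d$ and a rational $0<\varepsilon<1$. Given $D$, $k$ and $r$, one can find in polynomial time $r$ points with happiness at least $(1-\varepsilon)h^*$, and hence at least $h^*-\varepsilon$.*

**Proof.** If $r\ge M$, extend the set of Lemma 4.1 to $r$ points. Its happiness is at least $1-\varepsilon$. If $r<M$, there are at most $n^M$ subsets of $D$ of size $r$. Evaluate each by Lemma 4.2 and return the best. $\blacksquare$

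**Remark.** The scheme in [8] searches a rounded database, which keeps the exponent of $n$ independent of $\varepsilon$. We search $D$ itself because rounding can fail when the $k$-th score is small. Take $k=3$, $r=1$, $0<\delta<\varepsilon/4$ and
$$
D=\{(1,0),\,(0,1),\,(\delta,\delta),\,(\delta/2,\delta/2),\,(0,0)\}.
$$
The point $(\delta,\delta)$ has happiness $1$. Both rounding rules of [8] merge the last three points. If the origin is kept as their representative, every remaining choice has happiness $0$ with respect to $D$.

## 5 Conclusion and Future Work

In unbounded dimension, the database $\{a_v/i\}$ and inequality (1) prove the inapproximability of happiness for every fixed $k$, and of regret when $k$ is an input. The same count gives a constant regret gap for each fixed $k\ge2$. In fixed dimension, a grid and exhaustive search give an approximation scheme for happiness.

These arguments do not address the multiplicative approximation of regret for $k=1$. It would be interesting to know whether that case admits a comparably short treatment.
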